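# Linear time-invariant protocols with measured gradients cannot guarantee global optimal consensus of Euler–Lagrangian systems

Claude

*Autonomous unpublished manuscript*

This paper gives a limit on global optimal consensus for Euler–Lagrangian (EL) agents that measure their local gradients at their own positions. A smooth periodic inertia on the plane is constructed, arbitrarily close to that of a unit mass. Consider any finite-dimensional linear time-invariant protocol, even a centralized one, that solves the problem for unit masses and all quadratic costs with Hessians in an open set. If at least two agents have the constructed inertia and the others are unit masses, then for almost all Hessians in this set the closed loop has an exponentially diverging solution. The number two is sharp, and "almost all" cannot be replaced by "all". A separate example shows that the event-triggered controller of Wang, Deng, Ma and Du, with small relative thresholds, loses global convergence under an arbitrarily small error in the inertia.

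*Keywords:* optimal consensus, Euler–Lagrangian system, global convergence, linear protocol, event-triggered control

*Classification:* 93A16, 93D15, 70Q05, 37D05, 90C25

## 1. INTRODUCTION

In optimal consensus, agents must meet at the minimizer of a sum of private costs. For integrator agents, proportional-integral protocols do this from every initial position [6]. Such protocols are linear in the states and in the measured gradients.

Linear feedback is also effective for EL systems. Once gravity is compensated, proportional-derivative feedback achieves global regulation [8] and global consensus [7] with no knowledge of the inertia. The known results on optimal consensus are of a different kind. Deng and Hong [3] obtain global convergence with a model-based design. Wang, Deng, Ma and Du [9] cancel the inertia and Coriolis terms exactly and keep global exponential convergence under event-triggered communication. They present this as an advantage over the semi-global exponential result of [10]. Adaptive designs, which are nonlinear, are given in [10, 12]. This raises the question whether better gains, more controller states or more communication could give global convergence with a linear protocol.

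The closest negative result is that of Zhao, Zhu and Guo [11]. They construct a single manipulator that no PID controller with three scalar gains regulates globally. This does not settle the question. Optimal consensus does not require integral action, and a network containing only one arbitrary EL agent does admit a globally convergent linear protocol (Proposition 3.6). Converse passivity theorems [2, 5] are also related, but they require stability against all passive plants, whereas the plant here is fixed.

The objective of this paper is to answer the question in the negative for linear time-invariant protocols with measured gradients. The contributions are the following. First, one planar inertia, arbitrarily close to the identity, defeats every such protocol that is correct for unit masses, for almost all quadratic costs in its design range, as soon as two agents carry it. The order, the gains and the graph are arbitrary. The reason is that global convergence forces the static forces between these agents to come from a weighted potential, which conflicts with exact optimization of unknown anisotropic costs. Second, the conclusion is shown to fail for one such agent, for isotropic quadratic costs, and in dimension one. Third, the event-triggered theorem of [9] is shown, in a two-agent example, to have no margin against errors in the inertia. The idea of driving slow variables by choosing the itinerary of a fast chaotic motion is taken from work on Hamiltonian systems by Gelfreich and Turaev [4] and Brännström and Gelfreich [1]. The version needed here, for several agents coupled by a controller, is proved in full.

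Section 2 contains the preliminaries and the formulation. Section 3 states and proves the main result and its sharpness. Section 4 treats the event-triggered example, and Section 5 concludes.

*Notations:* $\mathbb R^2$ is identified with $\mathbb C$, with imaginary unit $\mathrm i$ and real inner product $a\cdot b$. The Euclidean norm is $\|\cdot\|$, or $|\cdot|$ in the plane. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to real coordinates. The $2\times2$ blocks of a matrix $K$ are $K_{ij}$. For $\zeta,w\in\mathbb C^r$, the product $\zeta w$ is componentwise.

## 2. PRELIMINARIES AND FORMULATION

### 2.1. EL systems with scalar inertia

With gravity absent or compensated, agent $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=u_i,\qquad q_i\in\mathbb R^m,\tag{1}$$
and its kinetic energy has derivative $\dot q_i\cdot u_i$. A *unit mass* has $M_i=I$ and $C_i=0$. For $M_i=\mu(q_i)I$, equation (1) reads
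$$\mu\ddot q_i+(\nabla\mu\cdot\dot q_i)\dot q_i-\tfrac12|\dot q_i|^2\nabla\mu=u_i.\tag{2}$$
Its unforced solutions are the geodesics of the metric $\mu|dq|^2$. Lengths of geodesics and unit vectors refer to this metric. Unless stated otherwise, $m=2$.

### 2.2. Impedances

An *impedance* for $r$ agents is a real proper rational $2r\times2r$ matrix $Z(s)=D-C(sI-A)^{-1}B$, with $(A,B,C)$ controllable and observable. It turns the velocities $v=\dot q$ into forces:
$$\dot x=Ax+Bv,\qquad u=Cx-Dv,\qquad x(0)=0.\tag{3}$$
It is *reducible* if, for some nonempty proper subset $\mathcal I$ of the agents, $Z_{ji}\equiv0$ for all $i\in\mathcal I$ and $j\notin\mathcal I$.

A constant matrix $K$ is *reciprocal* if $\pi_iK_{ij}=\pi_jK_{ji}^T$ for all $i,j$ and some nonzero real weights $\pi_i$. We call $Z$ *nonconservative* if it is irreducible and $sZ(s)$ either has a pole at $0$ or has an invertible, nonreciprocal value there.

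### 2.3. Problem formulation

There are $n$ agents with costs $f_i(p)=\frac12p^TH_ip-b_i^Tp$, where $H_i=H_i^T\succ0$. Put $\bar H=\sum_{i=1}^nH_i$. As in [9], *global optimal consensus* means that
$$q_i(t)\to p^*=\bar H^{-1}\sum_ib_i,\qquad \dot q_i(t)\to0$$
for all $i$ and all initial positions and velocities.

**Definition 2.1.** Let $g=\operatorname{col}(\nabla f_1(q_1),\dots,\nabla f_n(q_n))$. A *linear protocol* is a system
$$\dot z=A_0z+A_1q+A_2\dot q+A_3g,\qquad u=B_0z+B_1q+B_2\dot q+B_3g,\qquad z(0)=0,\tag{4}$$
of any finite order, whose matrices are constant and independent of the costs.

No graph structure is imposed. The controller of [9], built for unit masses and run with continuous communication, is of this form.

**Assumption 2.2.** There are nonempty open sets $\mathcal H_i$ of positive definite symmetric matrices such that (4) achieves global optimal consensus of unit masses for all $H_i\in\mathcal H_i$ and all $b_i$.

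## 3. MAIN RESULT

The inertia is defined first. Let $\ell_0=1/8$, and let $\delta>0$ be small. Choose a smooth function $\chi$, supported in $[\ell_0-2\delta,\ell_0+3\delta]$, such that
$$0\le\chi\le8\delta^{-1/2},\qquad \chi'\le0\ \text{ on }[\ell_0-\delta,\infty),\qquad \chi'=-2\delta^{-3/2}\ \text{ on }[\ell_0-\delta,\ell_0+2\delta].$$
Put $\nu(h)=\exp\int_h^\infty\chi(s)s^{-1}ds$. The map $h\mapsto h/\nu(h)$ is a diffeomorphism of $[0,\infty)$. Define $\mu_0(q)=\nu(h)^2$ for $|q|=h/\nu(h)$. This function is smooth, is constant near $0$, and equals $1$ for $|q|\ge1/4$. Repeat it on a lattice:
$$\mu(q)=1+\sum_{c\in\mathbb L}\big(\mu_0(q-c)-1\big),\qquad \mathbb L=(\tfrac12,\ell_0)+\mathbb Z^2.\tag{5}$$
Then $1\le\mu\le1+O(\sqrt\delta)$, and $\mu=1$ for $|q|\le1/4$.

**Theorem 3.1.** For every sufficiently small $\delta$, the function (5) has the following property. Let $2\le r\le n$, let agents $1,\dots,r$ have inertia $\mu I$, and let the others be unit masses. Take any linear protocol satisfying Assumption 2.2, any $H_i\in\mathcal H_i$ for $i>r$, and $b_1=\dots=b_n=0$.

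Then, for Lebesgue almost every $(H_1,\dots,H_r)\in\mathcal H_1\times\dots\times\mathcal H_r$, there are $c,\lambda>0$ such that for every sufficiently large $R$ the closed loop has a solution with $q(0)=0$, $\|\dot q(0)\|=R$ and
$$|\dot q_i(t)|\ge cRe^{\lambda t}\qquad(t\ge0,\ 1\le i\le r).$$
The positions $q_1,\dots,q_r$ are unbounded along this solution.

Thus the agents start at the optimum, with the controller at rest, and an initial velocity alone causes divergence. Four lemmas prepare the proof.

### 3.1. Optimal consensus is nonconservative

Start agents $r+1,\dots,n$ at rest at the origin, with $b_i=0$, and append their states to $z$. This gives a system of the form (4) for the first $r$ agents. From now on $q,u,g,b$ and $H=\operatorname{diag}(H_i)$ refer to these agents only, while $\bar H$ is still the sum of all $n$ Hessians.

For $q(0)=0$, the Laplace transforms satisfy $\hat u=-K(s)\hat q-N(s)\hat g$, where $K(s)/s$ and $N(s)$ are proper. Put $K_H=K+NH$. For $b=0$, the protocol acts as the impedance $Z_H(s)=K_H(s)/s$.

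**Lemma 3.2.** $Z_H$ is nonconservative for almost every $H$ in $\mathcal H_1\times\dots\times\mathcal H_r$.

*Proof.* Put $P_H=(s^2I+K_H)^{-1}$ and $E=1_r\otimes I_2$. For unit masses with $q(0)=0$, we have $\hat q=P_H\dot q(0)+P_HNb/s$. By Assumption 2.2 and the final value theorem, $P_H$ and $P_HN$ have no pole at $0$, and
$$(P_HN)(0)=E\bar H^{-1}E^T.\tag{6}$$

Fix a nonempty proper subset $\mathcal I$. The identities $K_{ji}+N_{ji}H_i\equiv0$, for $i\in\mathcal I$ and $j\notin\mathcal I$, are affine conditions on $H$. If they held for all $H$, then $K$ and $N$ would be block triangular with respect to $\mathcal I$. So would $P_HN$, contrary to (6). Hence $Z_H$ is irreducible for almost every $H$.

If $K_H$ has no pole at $0$, then $K_H(0)P_H(0)=I$, so $K_H(0)$ is invertible. We may assume that this happens for some $H^0$, since otherwise the proof is complete. By (6), $N$ then has no pole at $0$, and
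$$N(0)=K_{H^0}(0)E(\bar H^0)^{-1}E^T.$$
Thus $N_{ij}(0)=N_i$ is independent of $j$, and some $N_i$ is nonzero. The matrix $K=K_{H^0}-NH^0$ has no pole at $0$ either, and
$$K_H(0)_{ij}=K_{ij}(0)+N_iH_j.$$

Choose $i$ with $N_i\ne0$, and choose $j\ne i$. Reciprocity requires $K_H(0)_{ij}\in\mathbb R\,K_H(0)_{ji}^T$. This space has dimension at most one and does not depend on $H_j$. The map $H_j\mapsto N_iH_j$ has rank at least two on symmetric matrices. So, with the other Hessians fixed, reciprocity confines $H_j$ to a proper affine subspace. Fubini's theorem finishes the proof. □

### 3.2. An unstable reference model

Given $\kappa\ge1$ and $\zeta_0>0$, consider the system with state $y=(\bar x,w)$,
$$\dot{\bar x}=A\bar x+Bw,\qquad \kappa\dot w=C\bar x-Dw-\zeta(t)w.\tag{7}$$
A *program* is a piecewise constant function $\zeta:[0,T]\to\mathbb C^r$ with $\operatorname{Re}\zeta_i\ge\zeta_0$. System (7) describes particles of mass $\kappa$ under the controller (3), each with its own friction and magnetic field.

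**Lemma 3.3.** Let $Z$ be nonconservative. There are $a>0$ and finitely many programs, of durations $T\ge1$, such that for every $y(0)\ne0$ one of them gives
$$\|y(T)\|\ge6\sqrt\kappa\,\|y(0)\|,\qquad \max_{t\le T}\Big|\int_0^tw_i\Big|\ge a\|y(0)\|\quad(1\le i\le r).\tag{8}$$

*Proof.* Let $\mathcal S$ be the semigroup of transition matrices of all programs.

*Step 1: $\mathcal S$ has no nontrivial invariant subspace.* An invariant subspace $V$ is invariant under the system matrices of (7) and their differences. It is therefore invariant under all maps $(\bar x,w)\mapsto(0,\zeta w)$, $\zeta\in\mathbb C^r$. Hence $V=V_0\times\mathbb C^{\mathcal I}$ for some set $\mathcal I$, with
$$AV_0+B\mathbb C^{\mathcal I}\subset V_0,\qquad CV_0+D\mathbb C^{\mathcal I}\subset\mathbb C^{\mathcal I}.$$
If $\mathcal I$ is empty, observability gives $V=0$. If $\mathcal I$ contains every agent, controllability shows that $V$ is the whole space. In any other case $Z$ is reducible.

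*Step 2: $\mathcal S$ is unbounded.* Suppose that it is bounded. Take $w(0)=0$ and all $\zeta_i$ equal to a real constant $\zeta\to\infty$. Then $w=O(1/\zeta)$ and $\bar x(t)\to e^{tA}\bar x(0)$, so $e^{tA}$ is bounded for $t\ge0$. Consequently there is a projection $\Pi$ onto $\ker A$ along the range of $A$, and
$$sZ(s)\to K_0=-C\Pi B\qquad(s\to0).$$
By hypothesis $K_0$ is invertible and nonreciprocal. In particular, $\Pi B$ is injective.

Write $B=\Pi B-AX$. Let $\phi=\operatorname{diag}(\phi_i)$ with $\operatorname{Re}\phi_i>0$. For small $\varepsilon$, the constant $\zeta_i=1/(\varepsilon\phi_i)$ is a program. Put $p(\tau)=e^{-\tau\phi K_0}p(0)$ and $\tau=\varepsilon t$. Substitution shows that
$$\bar x=\Pi Bp+\varepsilon Xp',\qquad w=\varepsilon p'+\varepsilon^2\phi(CX-D)p'$$
satisfies (7) up to $O(\varepsilon^2)$ for bounded $\tau$. By variation of constants and boundedness of $\mathcal S$, the transition matrix over time $\tau/\varepsilon$ maps $(\Pi Bp(0),0)$ to $(\Pi Bp(\tau),0)+O(\varepsilon)$.

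Compose such maps and let $\varepsilon\to0$. It follows that all finite products of matrices $e^{-\tau\phi K_0}$, $\tau\ge0$, have a common bound. By continuity the bound also holds when $\operatorname{Re}\phi_i\ge0$.

Let $J$ be the rotation by $\pi/2$, and let $J_i$ have $J$ as its $(i,i)$ block and zeros elsewhere. The group generated by the matrices $e^{\tau J_iK_0}$, $\tau\in\mathbb R$, is bounded. Averaging over its compact closure gives an invariant quadratic form $Q\succ0$, so that $QJ_iK_0=K_0^TJ_iQ$. With $Y=QK_0^{-1}$, this reads $Y^TJ_i=J_iY$.

For $j\neq i$, the $(i,j)$ block of this identity gives $Y_{ij}=0$. The $(i,i)$ block says that $JY_{ii}$ is skew symmetric, so $Y_{ii}=\pi_iI_2$. Since $Q=YK_0$ is symmetric and invertible, $K_0$ is reciprocal, a contradiction.

*Step 3.* The states with bounded $\mathcal S$-orbit form a proper invariant subspace. So do the states from which a given $w_i$ vanishes under every program. By Step 1, these subspaces are zero.

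From any unit vector we can therefore make $w_1,\dots,w_r$ nonzero in turn, run any program for one time unit, and then make the norm exceed $6\sqrt\kappa$. The same program works for nearby initial vectors. Compactness of the unit sphere gives (8). □

### 3.3. Geodesics with prescribed itineraries

A *letter* is one of the directions $\pm1,\pm\mathrm i$. Fix $c\in\mathbb L$ and a letter $d$. For $|\xi|,|\eta|<3$, let $\Sigma_{c,d}(\xi,\eta)$ be the unit vector with the following properties. It is based on the perpendicular bisector of $[c-d,c]$ and points nearly along $d$. Its angular momentum is $\ell_0+\delta\xi$ about $c$, and $\ell_0+\delta\eta$ about $c-d$. Its angle with $d$ is then $\arcsin(\delta(\eta-\xi))$.

These vectors form a section transverse to the geodesic flow. A *word* $W=d^1\cdots d^l$ determines the lattice points $c^j=c+d^1+\dots+d^j$.

**Lemma 3.4.** There is $\Lambda\ge10$, depending only on $\mu$, with the following property. For every nonempty word $W$ and all $\eta,\xi'\in[-2,2]$, a geodesic of length $L_W$ runs from $\Sigma_{c,d}(\xi,\eta)$ through the sections $\Sigma_{c^j,d^j}$ to $\Sigma_{c^l,d^l}(\xi',\eta')$, for some $\xi,\eta'\in[-1,1]$.

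The quantities $\xi$, $\eta'$ and $L_W/\Lambda$ are $\frac1{10}$-Lipschitz functions of $(\eta,\xi')$ in the maximum norm. Each passage between consecutive sections has length in $[\frac12,\Lambda]$.

*Proof.* For the metric $\mu_0|dq|^2$, the angular momentum $\ell=\mu_0\,q\times\dot q$ of a unit-speed geodesic is conserved. The function $h=|q|\sqrt{\mu_0}$ satisfies $d\ln|q|=(1+\chi(h))\,dh/h$. A geodesic with $\ell>0$ thus has one radial turning point, at $h=\ell$, and sweeps the polar angle
$$2\int_\ell^\infty\frac{\ell(1+\chi(h))}{h\sqrt{h^2-\ell^2}}\,dh=\pi+2\int_0^{\pi/2}\chi(\ell\sec\psi)\,d\psi.$$
The last term is the angle through which its direction turns. Denote it by $\Theta(\xi)$ when $\ell=\ell_0+\delta\xi$.

For $|\xi|\le1$ and $0\le\psi\le\sqrt\delta$, we have $\ell\sec\psi\in[\ell_0-\delta,\ell_0+2\delta]$. Hence $\Theta'\le-4$ on $[-1,1]$, and $\Theta([-1,1])$ has length at least $8$. For any letters $d,d'$, this range contains an interval $[\alpha-\frac12,\alpha+\frac12]$ with $\alpha\equiv\arg d'-\arg d\pmod{2\pi}$.

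The geodesic from $\Sigma_{c,d}(\xi,\eta)$ reaches $\Sigma_{c+d',d'}(\xi',\xi)$ provided that
$$\xi=\Theta^{-1}\big(\alpha+\arcsin(\delta(\xi-\xi'))-\arcsin(\delta(\eta-\xi))\big).$$
This passage stays in the unit square centered at $c$, so it meets no other disc of (5). For small $\delta$, the right side is a contraction of $[-1,1]$. Its fixed point $\xi=\Psi_{d,d'}(\eta,\xi')$ satisfies
$$|\Delta\xi|\le\delta(|\Delta\eta|+|\Delta\xi'|).$$
The length $L$ of the passage is at least $1/2$ and is smooth in $(\eta,\xi')$. Choose $\Lambda\geq10$ so that $L\le\Lambda$ and $|\Delta L|\le\frac\Lambda{40}(|\Delta\eta|+|\Delta\xi'|)$ for all pairs of letters.

For a word, put $d^0=d$, $\xi^{-1}=\eta$ and $\xi^l=\xi'$. The system
$$\xi^j=\Psi_{d^j,d^{j+1}}(\xi^{j-1},\xi^{j+1}),\qquad 0\le j<l,$$
has a unique solution in $[-1,1]^l$ by contraction. Take $\xi=\xi^0$ and $\eta'=\xi^{l-1}$. Summing the one-passage estimates gives
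$$\sum_{0\le j<l}|\Delta\xi^j|\le2\delta(|\Delta\eta|+|\Delta\xi'|).$$
For $\delta\le1/40$, all three Lipschitz bounds follow. □

Let $|W|$ be the value of $L_W$ at $(\eta,\xi')=(0,0)$, with $|\emptyset|=0$. We always have $|L_W-|W||\le\Lambda/5$. By uniqueness in the proof, this also applies to every prefix of a geodesic in the lemma. Appending a letter therefore changes $|W|$ by at most $2\Lambda$, and a word of $l$ letters has $|W|\ge l/2$.

### 3.4. Following the reference model

Fix $\kappa=(6\Lambda)^2$. To the closed loop (2), (3) we attach auxiliary variables $\bar q$ and $w$, which do not act on it:
$$\dot{\bar q}=w,\qquad \kappa\dot w=C\bar x-Dw-\zeta(t)w,\qquad\text{where }\ \tilde q=q-\bar q,\quad \bar x=x-B\tilde q.\tag{9}$$
Then $\dot{\bar x}=A\bar x+Bw+AB\tilde q$. So $y=(\bar x,w)$ obeys (7) up to a bounded input as long as $\tilde q$ is bounded.

Let $\rho_i=\sqrt{\mu(q_i)}\,|v_i|$. In the *chart* $(c_i,d_i)$, agent $i$ has coordinates $(\xi_i,\eta_i,\sigma_i)$ if its unit vector $(q_i,v_i/\rho_i)$ is obtained from $\Sigma_{c_i,d_i}(\xi_i,\eta_i)$ by the geodesic flow over the signed length $\sigma_i$. By transversality this parametrization is a local diffeomorphism, so solutions can be lifted to it. In a chart, (2) becomes
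$$\frac d{dt}(\xi_i,\eta_i,\sigma_i)=(0,0,\rho_i)+\rho_i^{-1}Fu_i,\qquad \dot\rho_i=Gu_i,\qquad u=C\bar x+CB\tilde q-Dv.\tag{10}$$
Here $F$, $G$, $q_i-c_i$ and $v_i/\rho_i$ are smooth functions of $(\xi_i,\eta_i,\sigma_i)$ that do not depend on $c_i$.

A *patch at scale $R$* consists of a chart for each agent and the graph of a map
$$[-1,1]^r\ni\xi\longmapsto\big(\eta,\ \sigma/\Lambda,\ \bar q,\ \rho/\sqrt R,\ y/\sqrt R\big).$$
The map must be $2$-Lipschitz in the maximum norms and satisfy
$$|\eta_i|\le2,\qquad|\sigma_i^0|\le6\Lambda,\qquad\|\bar q_i^0-c_i\|_1\le10.\tag{11}$$
From now on the superscript $0$ marks values at the *center* $\xi=0$. A patch at scale $R$ is also a patch at every larger scale.

**Lemma 3.5.** Fix $\Gamma\ge1$, and let $R$ be sufficiently large in terms of $\Gamma$, $\mu$ and (3). Suppose that a patch at scale $R$ satisfies
$$R/\Gamma\le\rho_i^0\le\Gamma R,\qquad\|y^0\|\le\Gamma R,\qquad\sqrt\kappa\,|w_i^0|\le\rho_i^0.\tag{12}$$
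Let $40\Lambda\Gamma\le Rh\le80\Lambda\Gamma$, and let $\zeta$ be piecewise constant on $[0,h]$ with $|\zeta_i|\le\Gamma$. Then the flow over time $h$ carries some compact subset of the patch onto a patch at scale $R$. Along these solutions, $|\tilde q_i|\le12\Lambda$ for all $i$.

*Proof.* *Step 1: choice of words.* Fix an agent and omit its index. Put
$$\gamma(s)=\bar q^0+(s-\sigma^0)\,w^0/\rho^0,\qquad s^*=\sigma^0+\rho^0h\ge34\Lambda.$$
By (12), $\|\gamma'\|_1\le1/(4\Lambda)$.

Build a word letter by letter. Let $W_j$ be the current prefix, ending at $c^j$, and put $\Delta_j=\|\gamma(|W_j|)-c^j\|_1$. Append a letter $d$ that minimizes $\|\gamma(|W_j|)-c^j-d\|_1$. The minimum is $\Delta_j-1$ if $\Delta_j\ge2$, and is at most $3$ otherwise. The target then moves by at most $1/2$. Hence
$$\Delta_0\le12,\qquad\Delta_{j+1}\le\max\{\Delta_j-\tfrac12,\tfrac72\}.$$
Stop at the first word $W$ with $|W|\ge s^*$. Then $|W|\le s^*+2\Lambda$. The number of letters is at least $17$ and is bounded in terms of $\Lambda$ and $\Gamma$. The endpoint $c'$ therefore satisfies
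$$\|\gamma(s^*)-c'\|_1\le4.\tag{13}$$

*Step 2: change of charts.* Let $\Xi_i(\eta_i,\xi_i')$ be the initial coordinate given by Lemma 3.4 for the word of agent $i$. For $\xi'\in[-2,2]^r$, the equations $\xi_i=\Xi_i(\eta_i(\xi),\xi_i')$ define a contraction of $[-1,1]^r$. Its fixed point satisfies $\|\Delta\xi\|_\infty\le\frac1{10}\|\Delta\xi'\|_\infty$.

Express the corresponding states in the charts at the ends of the words. Their coordinates are $(\xi_i',\eta_i',\sigma_i-L_{W})$, where $W$ is the word of agent $i$. By Lemma 3.4, they form a $\frac12$-Lipschitz graph over $[-2,2]^r$, with $|\eta_i'|\le1$.

*Step 3: the flow.* In the new charts, use the time $Rt$ and the variables
$$\big(\xi,\ \eta,\ \sigma/\Lambda,\ \bar q-c',\ (\rho-\rho^0)/\sqrt R,\ (y-y^0)/\sqrt R\big).$$
The graph and the time interval are bounded independently of $R$. By (9), (10) and (12), the vector field equals the constant vector
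$$\big(0,\ 0,\ \rho^0/(\Lambda R),\ w^0/R,\ 0,\ 0\big)$$
plus a remainder. On every fixed bounded box with $|\xi_i|,|\eta_i|\le5/2$, this remainder and its first derivatives in the state variables are $O(R^{-1/2})$.

By Gronwall's inequality, the flow map is a translation plus a map whose size and Lipschitz constant are $O(R^{-1/2})$. Any final value of $\xi$ in $[-1,1]^r$ can thus be attained, by solving a contraction for $\xi'$. For large $R$, the image contains a $2$-Lipschitz graph over $[-1,1]^r$ with $|\eta_i|\le2$. Its preimage is the required compact subset.

*Step 4: the bounds.* Again omit the index. On the old patch, $|\sigma-\sigma^0|\le2\Lambda$ and $\|\bar q-\bar q^0\|_1\le4$. The final value of the third chart coordinate is
$$(\sigma-\sigma^0)+(s^*-|W|)+(|W|-L_W)+o(1),$$
which has modulus at most $6\Lambda$. By (13), the final value of $\|\bar q-c'\|_1$ is at most $8+o(1)$. This proves (11) for the new graph.

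For $t\in[0,h]$, put $s=\sigma^0+\rho^0t$. Some prefix, possibly empty, satisfies $||W_j|-s|\le6\Lambda$. The point $q(t)$ is within $o(1)$ of the point at length $\sigma+\rho^0t$ on the geodesic from the old section. That point is within length $9\Lambda$ of the $j$th section point, which is within distance $1$ of $c^j$. Since $\mu\geq1$,
$$|q(t)-c^j|\le9\Lambda+1+o(1).$$
Moreover $\|c^j-\gamma(s)\|_1\le12+\frac32$ and $\|\gamma(s)-\bar q(t)\|_1\le4+o(1)$. Hence $|\tilde q(t)|\le9\Lambda+19\le12\Lambda$. □

### 3.5. Proof of Theorem 3.1

By Lemma 3.2, it suffices to treat (2), (3) with a nonconservative impedance. Put
$$c_1=36\Lambda\sqrt r\,\|D\|\sup|\nabla\mu|,\qquad \zeta_0=1+c_1\kappa/2.$$
Take the programs and the number $a$ from Lemma 3.3. Let $T_*$ be their largest duration, and put $\beta=e^{-c_1T_*/2}$.

The solution is built in stages, with one program for each stage. A stage starts from a patch at scale $R$ on which $|\tilde q_i|\le12\Lambda$ and
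$$R=\|(\bar x^0,\rho^0)\|,\qquad\rho_i^0\ge a_0R.\tag{14}$$
The constant $a_0$ is fixed below. Time is counted from the start of the stage, and $R$ is large.

First reset the auxiliary variable $w_i$ to the real number $\rho_i^0/(2\sqrt\kappa)$ on the whole patch. The result is a patch with the same physical states, and $R/(2\sqrt\kappa)\le\|y^0\|\le R$. Choose the program that Lemma 3.3 assigns to $y^0$. Let $T$ be its duration, and let $y^*$ solve (7) with $y^*(0)=y^0$.

*Estimates while $|\tilde q_i|\le12\Lambda$ for all $i$.* We have $|\dot\rho_i|\le|u_i|$ and $\|v\|\le\|\rho\|$, so $\|(x,\rho)\|$ grows at a bounded exponential rate. Together with (9), this gives, for $t\le T$,
$$y=y^*+O(\sqrt R),\qquad\|y\|\le c_2R,\qquad\|(\bar x,\rho)\|\le c_2R.\tag{15}$$
The constant $c_2$ does not depend on $a_0$. Now fix
$$a_1=\frac{a\beta}{3\sqrt{\kappa T_*}},\qquad a_0=\min\{a_1/c_2,\ r^{-1/2}\}.$$

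Put $\bar u=C\bar x-Dw$, so that $u=\bar u+CB\tilde q-D\dot{\tilde q}$. Compare the energy of each agent with that of its reference particle by means of
$$S_i=\tfrac12\rho_i^2-\tfrac\kappa2|w_i|^2-\tilde q_i\cdot\bar u_i+v_i\cdot(D\tilde q)_i.$$
The last two terms are $O(R)$. Using $\rho_i\dot\rho_i=v_i\cdot u_i$ and (9), we find
$$\dot S_i=(\operatorname{Re}\zeta_i)|w_i|^2+v_i\cdot(CB\tilde q)_i-\tilde q_i\cdot\dot{\bar u}_i+\dot v_i\cdot(D\tilde q)_i.$$
The two middle terms are $O(R)$. By (2), $|\dot v_i|\le\frac32\sup|\nabla\mu|\,\rho_i^2+|u_i|$, so the last term is at least $-\frac12c_1\rho_i^2-O(R)$. The choice of $\zeta_0$ now yields
$$\dot S_i\ge-c_1S_i+|w_i|^2-O(R).$$
Initially $S_i=\frac38(\rho_i^0)^2+O(R^{3/2})$. For large $R$, integration gives
$$\rho_i(t)^2-\kappa|w_i(t)|^2\ge\beta^2\Big(\tfrac14a_0^2R^2+\int_0^t|w_i|^2\Big).\tag{16}$$

*Completion of a stage.* Let $\Gamma$ exceed $c_2$, $2/(\beta a_0)$ and all values $|\zeta_i|$ in the programs. Divide $[0,T]$ into equal steps of a length allowed by Lemma 3.5. Estimates (15) and (16) give (12) at the start of a step. The lemma then keeps $|\tilde q_i|\le12\Lambda$ during that step, so (15) and (16) remain valid. By induction we reach a patch at time $T$.

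By (8) and (15), every retained solution satisfies
$$\|y(T)\|\ge2R,\qquad\max_{t\le T}\Big|\int_0^tw_i\Big|\ge\frac{aR}{3\sqrt\kappa}.\tag{17}$$
The Cauchy–Schwarz inequality and (16) give $\rho_i(T)\ge a_1R$.

Let $R'$ be the value of $\|(\bar x,\rho)\|$ at the new center. Since $\rho_i\ge|w_i|$, we have $2R\le R'\le c_2R$. Thus (14) holds at scale $R'$, and the next stage can begin. All constants are the same in every stage, so one lower bound on the first $R$ serves for all of them.

*The initial patch.* Take $c_i=(\frac12,\ell_0)$ and $d_i=1$. The unit vector at the origin with angle $\vartheta$ has $\sigma=0$ and
$$\delta\xi=-\tfrac12\sin\vartheta-\ell_0(1-\cos\vartheta),\qquad\delta\eta=\tfrac12\sin\vartheta-\ell_0(1-\cos\vartheta).$$
These vectors form a graph $\eta=-\xi+O(\delta)$ over $[-1,1]$, with the error small in $C^1$. Together with $\bar q=0$, $y=0$ and $\rho_i=R/\sqrt r$, they give a patch satisfying (14). On it $q=0$, $x=0$ and $\|v\|=R$.

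The initial points retained after successive steps form a decreasing sequence of nonempty compact sets. Choose a point in their intersection. Its solution passes through all stages. Each stage lasts between $1$ and $T_*$ and at least doubles the scale. Hence (16) gives
$$\rho_i(t)\ge\tfrac14\beta a_0R\,2^{t/T_*}\qquad(t\ge0).$$
Finally, (17) and the bound on $\tilde q$ show that each $q_i$ is unbounded. □

### 3.6. Sharpness

In the next statement $m\ge1$ is arbitrary, and all inertia matrices are smooth and uniformly positive definite.

**Proposition 3.6.** Let $k,\alpha>0$.

(a) Let agent 1 be any EL system, and let the others be unit masses. If $0\prec H_i\preceq\theta I$ for all $i$ and $k\alpha>2n\theta$, then global optimal consensus is achieved by
$$u_1=-k\dot q_1-\sum_{j=1}^n\nabla f_j(q_j),\qquad u_j=-2\alpha\dot q_j-\alpha^2(q_j-q_1)\quad(j\ge2).$$

(b) Let $0\prec H_i\prec\alpha I$ for all $i$. Suppose that each agent either is a unit mass or has a Hessian that is a multiple of $I$. Then global optimal consensus is achieved by
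$$u_i=-k\dot q_i-\frac\alpha n\sum_j(q_i-q_j)-\frac1n\sum_j\nabla f_j(q_j).$$

*Proof.* (a) The system from $\dot q_1$ to $e_j=q_j-q_1$ is stable, with impulse response $-(1+\alpha t)e^{-\alpha t}$. Hence
$$\|e_j\|_{L^2[0,T]}\le\frac2\alpha\|\dot q_1\|_{L^2[0,T]}+\text{const}.$$
Let $V$ be the kinetic energy of agent 1 plus $\sum_j(f_j(q_1)-f_j(p^*))$. Then
$$\dot V\le-k\|\dot q_1\|^2+\theta\|\dot q_1\|\sum_j\|e_j\|.$$
Integration shows that $\dot q_1\in L^2$ and that $V$ is bounded. So the whole solution is bounded, and $\dot q_1\to0$ by Barbalat's lemma. Then $e_j\to0$ and $\dot q_j\to0$. Invariance of the limit set gives $\sum_j\nabla f_j(q_1)=0$ on it, that is, $q_1=p^*$.

(b) Put $e_i=q_i-p^*$, $G_i=\alpha I-H_i$ and
$$V=\frac12\sum_i\dot q_i^TG_iM_i\dot q_i+\frac\alpha2\sum_ie_i^TG_ie_i-\frac1{2n}\Big\|\sum_iG_ie_i\Big\|^2.$$
We have $\|\sum G_ie_i\|^2\le\|\sum G_i\|\sum e_i^TG_ie_i$ and $\|\sum G_i\|<n\alpha$. So $V$ is positive definite and proper. For each $i$, either $M_i=I$ or $G_i$ is scalar, so the $i$th kinetic term has derivative $\dot q_i^TG_iu_i$. It follows that $\dot V=-k\sum\dot q_i^TG_i\dot q_i$, and LaSalle's principle applies. □

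**Remark 3.7.** Part (a) shows that $r\ge2$ is needed in Theorem 3.1. The obstruction therefore concerns the network and does not follow from a counterexample for one robot, such as that of [11]. Part (b) shows that the exceptional set of Hessians can be nonempty, and that the theorem has no analogue for $m=1$. For $m=2$, the protocol in (b) satisfies Assumption 2.2. It is thus a protocol without any integrator to which Theorem 3.1 applies.

**Remark 3.8.** Theorem 3.1 extends in three ways.

1. Tuning the protocol to $\mu$ does not help. Suppose that, for all Hessians in the sets $\mathcal H_i$ and all small $q(0),\dot q(0),b$, the actual agents stay in $|q_i|\le1/4$ and reach optimal consensus. Since $\mu=1$ there, linearity gives Assumption 2.2.
2. For $b=0$, multiplying a solution by $\tau>0$ gives a solution for the inertia $\mu(\cdot/\tau)$. By lengthening the period, any finite number of derivatives of the inertia can be made arbitrarily small as well.
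3. For $m>2$, use the inertia $\operatorname{diag}(\mu I_2,I_{m-2})$, with $\mu$ depending on the first two coordinates. Take block diagonal Hessians and append the other coordinates to $z$. Every linear protocol that is correct for unit masses whenever $\omega I\prec H_i\prec\theta I$, where $0<\omega<\theta$, then has a diverging solution for some such costs.

## 4. EXAMPLE

Theorem 3.1 assumes continuous communication. This section treats the event-triggered law of [9] directly, with an inertia that depends on the controller.

Take two planar agents joined by an edge of weight $1$, with $f_1(p)=f_2(p)=\frac12|p|^2$. Built on the model $M_i=I$, the controller of [9] is
$$u_i=-k\dot q_i-(\hat q_i-\hat q_j)-q_i-z_i,\qquad \dot z_i=\hat q_i-\hat q_j+\hat v_i-\hat v_j,\qquad\{i,j\}=\{1,2\}.\tag{18}$$
Here $\hat q_i$ and $\hat v_i$ are the position and velocity last broadcast by agent $i$. Each is renewed when the corresponding inequality below is about to fail, and simultaneous events are executed together:
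$$|\hat q_i-q_i|\le\sigma_1|\hat q_i-\hat q_j|+\beta_2e^{-\gamma t},\qquad|\hat v_i-\dot q_i|\le\sigma_2|\hat v_i|+\beta_4e^{-\gamma t}.\tag{19}$$
If the model is exact, $k$ is large and $\sigma_1,\sigma_2,\gamma$ are small, then [9, Theorem 3.1] gives exponential convergence from all initial states with $z_1(0)+z_2(0)=0$.

**Proposition 4.1.** For every $k>0$ there is $\sigma_0>0$ with the following property. Let $0\le\sigma_1,\sigma_2\le\sigma_0$ and $\beta_2,\beta_4,\gamma,\varepsilon>0$. Then there is a function $\mu$ with Lipschitz gradient and $|\mu-1|+|\nabla\mu|\le\varepsilon$ such that (2), (18), (19) has a Zeno-free solution with $z_1(0)+z_2(0)=0$ along which $|q_1-q_2|$ grows exponentially.

*Proof.* First apply (18), (19) to the auxiliary agents $\ddot q_i=u_i+\mathrm i\Omega\dot q_i$, with opposite initial states. The states stay opposite. Write $q=q_1$ and $Y=(z_1,q,\dot q)\in\mathbb C^3$. For $\sigma_0\le1/4$, (19) gives
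$$\dot Y=A_\Omega Y+e,\qquad\|e\|\le\text{const}\cdot(\sigma_0\|Y\|+\beta_2+\beta_4),$$
where $A_\Omega$ has characteristic polynomial $s^3+(k-\mathrm i\Omega)s^2+5s+2$. On bounded time intervals, $Y$ and $\dot Y$ are bounded and the thresholds are bounded away from zero. This excludes Zeno behavior.

As $\Omega\to\infty$, two roots are $\pm(1-\mathrm i)\Omega^{-1/2}(1+o(1))$, and the third is $-k+\mathrm i\Omega+o(1)$. Fix a large $\Omega$. The roots are then simple, one root $s_0$ has real part $\lambda>0$, and the other two have negative real parts.

Use eigenvector coordinates $(Y_0,Y')\in\mathbb C\times\mathbb C^2$, with $Y_0$ belonging to $s_0$. Choose $\tau\in(0,1)$ so small that $|\dot q/q-s_0|\le\lambda/2$ at all nonzero points of the cone $\|Y'\|\le\tau|Y_0|$. For small $\sigma_0$ and large $R$, the transformed error has norm at most $\tau\lambda|Y_0|/4$ on the part of this cone where $|Y_0|\ge R$. There both $|Y_0|$ and $\tau|Y_0|-\|Y'\|$ increase. So the solution starting at $(R,0)$ stays in the cone.

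Along this solution put $s=\dot q/q$ and $\varrho=\ln|q|$. Then $\dot\varrho=\operatorname{Re}s\ge\lambda/2$, and $\dot s=\ddot q/q-s^2$ is bounded. The path is therefore a spiral $\arg q=\varphi(\varrho)$, $\varrho\ge\varrho_0$. The functions
$$\varphi'=\frac{\operatorname{Im}s}{\operatorname{Re}s},\qquad a=\frac{2\Omega\operatorname{Re}s}{|s|^2}$$
are bounded and Lipschitz in $\varrho$, uniformly in $R$. Below $\varrho_0$, extend $\varphi$ affinely, and let $a$ decrease linearly to zero at $\varrho_0-1$ and vanish further down. For an even positive integer $l$, define
$$\mu(e^{\varrho+\mathrm i\vartheta})=1+\int_\varrho^{\varrho+l^{-1}\sin(l(\vartheta-\varphi(\varrho)))}a(t)\,dt.$$
This function is even, has a Lipschitz gradient, and equals $1$ for $\varrho\le\varrho_0-2$. Moreover $|\mu-1|=O(1/l)$ and $|\nabla\mu|=O(1/R)$, the latter uniformly in $l$. So the required bound holds for large $l$ and $R$.

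On the spiral we have $\mu=1$ and
$$\nabla\mu=\frac{a\,\mathrm i\dot q}{|q|^2\operatorname{Re}s},\qquad\text{so that}\qquad\nabla\mu\cdot\dot q=0,\quad\tfrac12|\dot q|^2\nabla\mu=\mathrm i\Omega\dot q.$$
The same holds on the opposite spiral, since $\mu$ is even. The auxiliary solution therefore solves (2), (18), (19), with the same events. Along it, $|q_1-q_2|\ge2|q(0)|e^{\lambda t/2}$. □

## 5. CONCLUSIONS

For agents with at least two degrees of freedom and gradients measured at their own positions, no finite-dimensional linear time-invariant protocol guarantees global optimal consensus of EL systems. Two agents with a fixed, nearly constant periodic inertia are enough to cause exponential divergence, while one arbitrary EL agent among unit masses can be handled. Global designs such as that of [9] must therefore leave this class of protocols. The example shows that exact cancellation, as used in [9], can lose its global guarantee under an arbitrarily small model error.

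The results establish the existence of diverging solutions. They do not show that the corresponding initial states have positive measure, so almost global convergence of linear protocols is not decided here.
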